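# EXACT NEYMAN–PEARSON CALIBRATION UNDER SELECTIVE LABELS IN OPTIMAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When past decisions control which outcomes are recorded, the type I error of a classifier cannot be read off the data. The recent NPSL method therefore chooses the lowest score threshold that meets a target error level under every admissible labeling of the unlabeled observations. On $N$ calibration points, its algorithm finds this threshold in $O(N^2\log^2N)$ time and the worst-case risk curve in $O(N^3\log N)$ time. We compute the same threshold exactly in deterministic $O(N\log N)$ time, with no added assumptions, and prove a matching lower bound for algebraic computation trees. We compute the exact curve in $\widetilde O(N^{4/3})$ time when the permitted class counts form an interval, and in $\widetilde O(N^{14/9})$ time in general. The gains come from showing that calibration is an integer optimization problem over a convex region in the plane.

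## 1 INTRODUCTION

A Neyman–Pearson (NP) classifier keeps the rate of its more costly mistake, the type I error, at most a level $\alpha$. Given a trained score and fully labeled calibration data, one can use an order statistic of the class 0 scores as the threshold (Tong et al., 2018). Under selective labels this is no longer possible (Lakkaraju et al., 2017). A lender, for instance, never learns which of its rejected applicants would have defaulted.

Anonymous (2026) introduced NPSL for this setting. The method declares a labeling of the unlabeled points admissible if it meets restrictions on class counts and score distributions, and it calibrates against the worst admissible labeling. Theorem 3.1 of that paper computes the result exactly in polynomial time. Its algorithm handles each possible class count separately and passes over the whole sample for each one, so even a single threshold can take quadratic time.

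We show that the class counts are linked by convexity. For a fixed threshold, the smallest admissible number of class 0 points below it is the ceiling of a convex function of the class 0 count. Rounding destroys convexity, so ordinary bisection does not apply. However, the counts at which rounding matters give lattice points in convex position, and there are few of these.

Our contributions are as follows.

(i) *Faster exact calibration.* We improve both running times by polynomial factors, for all parameter values and with tied scores allowed (Theorem 3.1). For an interval of class counts, recalibrating at new parameter values takes only $\widetilde O(\sqrt N)$ time (Corollary 3.2).

(ii) *Optimality for the threshold.* Computing the threshold requires $\Omega(N\log N)$ operations in the algebraic computation tree model (Theorem 4.1).

Table 1: Running times. The notation $\widetilde O$ hides powers of $\log N$.

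| Task | Anonymous (2026) | This paper |
|---|---|---|
| Threshold, arbitrary class counts | $O(N^2\log^2N)$ | $\Theta(N\log N)$ |
| Curve, interval of class counts | $O(N^3\log N)$ | $\widetilde O(N^{4/3})$ |
| Curve, arbitrary class counts | $O(N^3\log N)$ | $\widetilde O(N^{14/9})$ |

### 1.1 Related Work

The closest work is Anonymous (2026), whose bounds are the best we know for this problem. We take two ideas from it: describing a labeling by cumulative counts, and checking feasibility on one extremal labeling. Our new structural observation is that the resulting constraints are jointly convex when the class count also varies.

Our search brackets a convex function between chords and tangents, as in the sandwich algorithm (Rote, 1992). Its analysis follows a principle of Har-Peled et al. (2021), who bound the number of queries to a convex body by the size of a largest subset in convex position. We evaluate the constraints with the range searching structures of Matoušek (1992; 1993). Appendix A discusses these connections further.

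## 2 Model Setup

### 2.1 Notation

The score function is fixed. The calibration data consist of $n_0\ge1$ scores labeled 0, $n_1\ge1$ scores labeled 1, and $m\ge2$ unlabeled scores $U_1,\dots,U_m$. Put $N=n_0+n_1+m$, and let $\mathcal T=\{q_1<\dots<q_L\}$ be the set of distinct scores. Let $\widehat F_y$ be the empirical CDF of the scores labeled $y$.

A labeling $z\in\{0,1\}^m$ has $k(z)=\sum_i z_i$ ones, and $\widehat G_{y,z}$ denotes the empirical CDF of the $U_i$ with $z_i=y$. For two CDFs, put $D_+(G,F)=\int(G(s)-F(s))_+\,ds$.

### 2.2 Admissible labelings

Fix $\mathcal K\subseteq\{1,\dots,m-1\}$ and $\delta_0,\delta_1,\gamma\ge0$. Following Anonymous (2026), let $\widehat{\mathcal Z}$ consist of the labelings with

$$k(z)\in\mathcal K,\qquad D_+(\widehat F_0,\widehat G_{0,z})\le\delta_0,\qquad D_+(\widehat G_{1,z},\widehat F_1)\le\delta_1,\qquad \widehat G_{1,z}\le\widehat G_{0,z}+\gamma\ \text{ on }\mathbb R. \tag{2.1}$$

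We call $\mathcal K$ an *interval* if its elements are consecutive integers. The default choice in NPSL is an interval, and so is the choice in its statistical theory.

Let $\widehat R_{0,z}(t)$ be the fraction of all class 0 points, observed or assigned by $z$, whose score is at least $t$. For $\alpha\in(0,1)$, we wish to compute

$$\widehat U_0(t)=\max_{z\in\widehat{\mathcal Z}}\widehat R_{0,z}(t)\quad(t\in\mathcal T),\qquad \widehat t=\min\{t\in\mathcal T:\widehat U_0(t)\le\alpha\}. \tag{2.2}$$

An empty maximum is 1 and an empty minimum is $+\infty$. The curve $\widehat U_0$ is nonincreasing.

### 2.3 Model of computation

Real arithmetic, comparisons, and operations on $O(\log N)$-bit indices have unit cost. We do not assume a floor operation on reals. Every number that we round has magnitude $N^{O(1)}$, so binary search rounds it in $O(\log N)$ steps.

## 3 The Calibration Algorithm

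We index labelings by $r=m-k(z)$, the number of unlabeled points assigned to class 0. Let $\mathcal R$ be the set of values of $r$ attained in $\widehat{\mathcal Z}$. Suppose it is nonempty, with extreme elements $r_-\le r_+$. Let $B_t$ count the observed class 0 scores below $t$. Lemma B.1 constructs a convex function $A_t:[r_-,r_+]\to[0,m]$ such that

$$\widehat U_0(t)=1-\min_{r\in\mathcal R}\frac{B_t+\lceil A_t(r)\rceil}{n_0+r}. \tag{3.1}$$

The basic task is to compare $\widehat U_0(t)$ with a level $\alpha\in[0,1]$. Define

$$u(r)=(1-\alpha)(n_0+r)-B_t,\qquad a_r=\lceil u(r)\rceil-1,$$

so that $a_r$ is the largest integer strictly below $u(r)$. A *witness* for a function $f$ is an element $r\in\mathcal R$ with $f(r)\le a_r$. By Equation (3.1),

$$\widehat U_0(t)>\alpha\quad\Longleftrightarrow\quad A_t\text{ has a witness}. \tag{3.2}$$

A *probe* at an integer $r\in[r_-,r_+]$ returns $A_t(r)$ and a supporting line, meaning an affine function $\lambda_r\le A_t$ with $\lambda_r(r)=A_t(r)$. A *gap* is the interval between two consecutive probed integers. Algorithm 1 refines only the gaps that might still contain a witness.

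**Algorithm 1** Testing whether $\widehat U_0(t)>\alpha$

**Require:** $t\in\mathcal T$; $\alpha\in[0,1]$; an integer branching factor $b\ge2$.

1. Probe $r_-$ and $r_+$.
2. Let $\overline A$ be the piecewise linear interpolant of the probed values. Let $\underline A$ be the maximum of 0 and all supporting lines obtained so far.
3. If $\overline A$ has a witness, return **yes**. If $\underline A$ has no witness, return **no**.
4. Call a gap *unresolved* if it contains a witness for $\underline A$. Subdivide each unresolved gap, of length $\Delta$ say, by probing at steps of $\lceil\Delta/b\rceil$. Return to Step 2.

We will show that each round leaves $O(m^{1/3})$ gaps unresolved, and at most four when $\mathcal K$ is an interval. Each probe takes sublinear time after preprocessing. Searching over $t$ then gives the threshold, and searching over $\alpha$ gives the value of the curve. The proofs of the next two results are in Appendices B.1–B.3.

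**Theorem 3.1 (Exactness and complexity).** *For every input described in Section 2, deterministic algorithms compute the following exactly.*

*(i) The threshold $\widehat t$, in $O(N\log N)$ time and $O(N)$ space, for arbitrary $\mathcal K$.*

*(ii) The whole curve $\widehat U_0$, in $\widetilde O(N^{4/3})$ time, if $\mathcal K$ is an interval.*

*(iii) The whole curve $\widehat U_0$, in $\widetilde O(N^{14/9})$ time, for arbitrary $\mathcal K$.*

The preprocessing can be shared across parameter values, as is needed in a sensitivity analysis.

**Corollary 3.2 (Recalibration).** *After $O(N\log N)$ preprocessing of the sample alone, $\widehat t$ or any single value $\widehat U_0(t)$ can be computed in $\widetilde O(\sqrt N)$ time, for any $\alpha,\delta_0,\delta_1,\gamma$ and any interval $\mathcal K$ given by its endpoints.*

These algorithms return the quantities in Equation (2.2) exactly, so the statistical guarantees of NPSL apply to their output unchanged.

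## 4 Theoretical Limits

With all labels observed, the empirical NP threshold can be found in linear time by selection. We show that with selective labels the problem is as costly as sorting. An algebraic computation tree is a program that performs arithmetic on real inputs and branches on the signs of the results. Its depth is its worst-case number of operations.

**Theorem 4.1 (Optimality).** *Fix $\alpha\in(0,1)$. For every sufficiently large $N$, there are group sizes and parameters, with $|\mathcal K|=1$, for which every algebraic computation tree computing $\widehat t$ has depth $\Omega(N\log N)$. This holds even under the promise that $\widehat{\mathcal Z}\ne\varnothing$.*

Appendix B.4 contains the proof. For fixed group sizes and $\mathcal K$, our algorithm unfolds into such a tree. The complexity of the threshold in this model is therefore $\Theta(N\log N)$.

## 5 Conclusion

We have determined the complexity of the NPSL threshold up to a constant factor and given subquadratic algorithms for the full risk curve. Both results come from reducing the search over labelings to a search for lattice points in a planar convex set.

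We do not claim that the bounds for the curve are optimal. The exponent $4/3$ comes entirely from range searching, and whether the curve can be computed in near-linear time remains open. Our results concern operation counts, and we have not measured the speed of an implementation.

## A Extended Related Work

**Selective labels.** Rambachan et al. (2026) bound error rates under pointwise limits on confounding, and Liu et al. (2026) study fairness–accuracy frontiers with selectively observed outcomes. Their uncertainty sets differ from Equation (2.1), so their methods do not compute Equation (2.2).

**Convex search over discrete sets.** Convex minimization in two integer variables is known to need only polylogarithmically many evaluations (Baes et al., 2012). Basu & Oertel (2017) relate such oracle bounds to Helly numbers, which also underlie our bound of four gaps. For a general planar set of $n$ points, Har-Peled et al. (2021) use $O(h\log n)$ separation queries, where $h$ is the largest size of a subset in convex position. Their implementation spends an additional $O(n\log^2n\log\log n)$ expected time. Theorem 3.1(i) needs a deterministic linear-time test, and parts (ii) and (iii) need sublinear ones, so we analyze Algorithm 1 directly. The Euclidean recursion for floor sums and the Dirichlet decomposition into progressions, both used in Lemma B.4, are classical.

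## B Proofs

We rely on the following published results.

**Fact B.1 (Matoušek, 1992; 1993).** *Given at most $N$ weighted points in the plane, the total weight in any query intersection of three closed halfplanes can be found deterministically*

*(a) in $\widetilde O(N^{1/2})$ time, after preprocessing in $O(N\log N)$ time and $O(N)$ space;*

*(b) in $\widetilde O(N^{1-\sigma/2})$ time, after preprocessing in $\widetilde O(N^\sigma)$ time, for any fixed $\sigma\in(1,2)$.*

**Fact B.2 (Andrews, 1963).** *A convex polygon of area $V>0$ with vertices in $\mathbb Z^2$ has $O(V^{1/3})$ vertices.*

**Fact B.3 (Doignon, 1973).** *If finitely many convex subsets of $\mathbb R^2$ have no common point in $\mathbb Z^2$, then some four or fewer of them have none.*

**Fact B.4 (Ben-Or, 1983).** *An algebraic computation tree deciding membership in a subset of $\mathbb R^n$ with $C$ connected components has depth at least $c_1\log C-c_2n$, for absolute constants $c_1,c_2>0$.*

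We also use an elementary observation. The indices at which a convex sequence of length at most $N$ is nonpositive form an interval, which can be found with $O(\log N)$ evaluations. One locates a minimizer by binary search on successive differences and then searches on either side of it.

### B.1 Reduction to a convex region in the plane

Put $x_\ell=\#\{i:U_i\le q_\ell\}$, with $x_0=0$, and $w_\ell=q_{\ell+1}-q_\ell$. Sums over $\ell$ run from 1 to $L-1$. Define

$$T_{0,\ell}(r)=r\widehat F_0(q_\ell),\qquad T_{1,\ell}(r)=x_\ell-(m-r)\widehat F_1(q_\ell),$$

$$\beta_0(r)=\delta_0r,\qquad \beta_1(r)=\delta_1(m-r),\qquad \Gamma(x,r)=\frac{rx-\gamma r(m-r)}{m}.$$

For a labeling $z$ with $r$ zeros, let $H_\ell=\#\{i:z_i=0,\ U_i\le q_\ell\}$, with $H_0=0$. Then $\widehat G_{0,z}(q_\ell)=H_\ell/r$ and $\widehat G_{1,z}(q_\ell)=(x_\ell-H_\ell)/(m-r)$. Clearing denominators in Equation (2.1) shows that $z$ is admissible exactly when $m-r\in\mathcal K$ and

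$$\sum_\ell w_\ell\big(T_{y,\ell}(r)-H_\ell\big)_+\le\beta_y(r)\quad(y=0,1),\qquad H_\ell\ge\Gamma(x_\ell,r)\quad(0\le\ell\le L). \tag{B.1}$$

Fix $t=q_j$, and let $M=x_{j-1}$ be the number of unlabeled scores below $t$. For real $r$ and $a$, define

$$h(x;r,a)=\min\{x,\ r,\ a+(x-M)_+\},\qquad g(r)=\max\{0,\ r+M-m,\ \Gamma(M,r)\},$$

$$\Phi_y(r,a)=\sum_\ell w_\ell\big(T_{y,\ell}(r)-h(x_\ell;r,a)\big)_+-\beta_y(r),$$

$$P_t=\{(r,a)\in[1,m-1]\times\mathbb R:\ a\ge g(r),\ \Phi_0(r,a)\le0,\ \Phi_1(r,a)\le0\}.$$

The function $h$ describes the extremal labeling of Anonymous (2026, Theorem B.2) in terms of class 0 counts. Finally, put $\psi(r)=\max_y\Phi_y(r,m)$. This function does not depend on $t$, because $h(x;r,m)=\min\{x,r\}$ for $x\le m$.

**Lemma B.1.** *The set $P_t$ is closed and convex, and the following hold.*

*(i) Let $r,a$ be integers with $m-r\in\mathcal K$. Some admissible labeling has $r$ zeros, at most $a$ of them below $t$, if and only if $(r,a)\in P_t$.*

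*(ii) $\mathcal R=\{r:m-r\in\mathcal K,\ \psi(r)\le0\}$. This set can be computed in $O(N\log N)$ time, and it is an interval if $\mathcal K$ is.*

*(iii) If $\mathcal R\neq\varnothing$, then $A_t(r)=\min\{a:(r,a)\in P_t\}$ defines a convex function from $[r_-,r_+]$ to $[0,m]$ that satisfies Equation (3.1).*

*Proof.* For fixed $x$, the function $h$ is a minimum of affine functions of $(r,a)$. Since $T_{y,\ell}$ and $\beta_y$ are affine, $\Phi_y$ is jointly convex. It is also nonincreasing in $a$. The coefficient of $r^2$ in $\Gamma(M,r)$ is $\gamma/m\ge0$, so $g$ is convex. Hence $P_t$ is closed and convex.

(i) Suppose that such a labeling exists, so $H_{j-1}\le a$. Counting gives

$$H_\ell\le x_\ell,\qquad H_\ell\le r,\qquad H_\ell\le H_{j-1}+(x_\ell-M)_+.$$

Thus $H_\ell\le h(x_\ell;r,a)$, and Equation (B.1) gives $\Phi_y(r,a)\le0$. At most $m-M$ zeros lie at or above $t$, so $H_{j-1}\ge r+M-m$. Also $H_{j-1}\ge0$, and $H_{j-1}\ge\Gamma(M,r)$ by Equation (B.1). Therefore $a\ge g(r)$.

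Conversely, let $(r,a)\in P_t$ and write $h(x)=h(x;r,a)$. The integers $h(0),\dots,h(m)$ have increments in $\{0,1\}$. Since $a\ge g(r)$, we have $h(0)=0$ and $h(m)=r$. Sort the unlabeled points, breaking ties arbitrarily, and give the $i$th point label 0 exactly when $h(i)>h(i-1)$. This labeling has $r$ zeros, of which $h(M)\le a$ lie below $t$, and it has $H_\ell=h(x_\ell)$. The two sum constraints in Equation (B.1) hold because $\Phi_y(r,a)\le0$.

For the last constraint, note that $\Gamma(x,r)\le\min\{x,r\}$ for $0\le x\le m$. Since $\Gamma$ has slope $r/m\in[0,1]$ in $x$, we also have

$$\Gamma(x,r)\le\Gamma(M,r)+(x-M)_+\le a+(x-M)_+.$$

Hence $\Gamma(x,r)\le h(x)$, and the labeling is admissible.

(ii) On $[1,m-1]$ we have $g\le M\le m$. Thus $(r,m)\in P_t$ exactly when $\psi(r)\le0$, and part (i) with $a=m$ gives the formula for $\mathcal R$. The function $\psi$ is convex, so the integers with $\psi\le0$ form an interval. After sorting, we find that interval with $O(\log N)$ evaluations of cost $O(N)$ each.

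(iii) By convexity, $(r,m)\in P_t$ for every real $r\in[r_-,r_+]$. Over this range, $P_t$ is therefore the epigraph of a convex function $A_t$ with values in $[0,m]$. By part (i), for $r\in\mathcal R$ the least admissible value of $H_{j-1}$ is $\lceil A_t(r)\rceil$. Equation (3.1) now follows from $\widehat R_{0,z}(t)=1-(B_t+H_{j-1})/(n_0+r)$. □

For each $y\in\{0,1\}$, build three structures from Fact B.1 on the points $(x_\ell,\widehat F_y(q_\ell))$, with weights $w_\ell$, $w_\ell x_\ell$ and $w_\ell\widehat F_y(q_\ell)$ respectively. Coincident points are merged by adding their weights. These structures depend only on the sample. Let $\tau\ge\log N$ bound their query time.

**Lemma B.2.** *An evaluation of $\Phi_y$ takes $O(\tau)$ time, and a probe takes $O(\tau\log N)$ time.*

*Proof.* *Step 1: a supporting plane.* Given $(r,a)$, we construct an affine function $\Lambda\le\Phi_y$ on $\mathbb R^2$ with $\Lambda(r,a)=\Phi_y(r,a)$.

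For $x\le M$, the value $h(x;r,a)$ is the least of $x$, $r$ and $a$. For $x>M$, it is the least of $x$, $r$ and $a+x-M$. In $O(\log N)$ time, split $\{0,\dots,m\}$ into at most six intervals, on each of which one of these expressions attains the minimum. Let $E_\ell(r',a')$ be the expression selected at $x_\ell$, viewed as an affine function of new variables $(r',a')$. Then $E_\ell(r',a')\ge h(x_\ell;r',a')$ everywhere, with equality at $(r,a)$. Consequently,

$$\Lambda(r',a')=\sum_{\ell:\ T_{y,\ell}(r)\ge E_\ell(r,a)}w_\ell\big(T_{y,\ell}(r')-E_\ell(r',a')\big)-\beta_y(r')$$

has the required properties.

Within one of the six intervals, the indices in this sum are specified by two bounds on $x_\ell$ and one linear inequality in $(x_\ell,\widehat F_y(q_\ell))$. Their contribution to each coefficient of $\Lambda$ is a linear combination of the three stored weights, summed over that region. Thus $O(1)$ range queries determine $\Lambda$, and hence $\Phi_y(r,a)$.

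*Step 2: a supporting line.* Let $A^y(r)=\min\{a\ge0:\Phi_y(r,a)\le0\}$, so that $A_t=\max\{g,A^0,A^1\}$. It suffices to find the value and a supporting line of each of these three functions at the integer $r$, and to keep one with the largest value. For $g$ this takes constant time. If $\Phi_y(r,0)\le0$, then $A^y(r)=0$ and the zero function is a supporting line.

Otherwise, $\Phi_y(r,0)>0\ge\Phi_y(r,m)$. Because $r$ is an integer, each summand of $\Phi_y(r,\cdot)$ has the form $w_\ell\max\{c,c'-a\}$ with $c,c'\in n_y^{-1}\mathbb Z$. So $\Phi_y(r,\cdot)$ is affine between consecutive multiples of $1/n_y$. With $O(\log N)$ evaluations, binary search finds consecutive multiples $a_-<a_+$ such that $\Phi_y(r,a_-)>0\ge\Phi_y(r,a_+)$.

Apply Step 1 at $(r,(a_-+a_+)/2)$. On $[a_-,a_+]$, the difference $\Phi_y(r,\cdot)-\Lambda(r,\cdot)$ is affine, nonnegative, and zero at the midpoint. It therefore vanishes on this interval. It follows that $\Lambda$ is strictly decreasing in its second variable, so

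$$\{\Lambda\le0\}=\{(r',a'):a'\ge\lambda(r')\}$$

for an explicit affine function $\lambda$. Since $\Lambda\le\Phi_y$, we have $\lambda\le A^y$. Both $\lambda(r)$ and $A^y(r)$ equal the root of $\Phi_y(r,\cdot)$ in $(a_-,a_+]$, so $\lambda$ is a supporting line. □

### B.2 Correctness and the number of probes

A *round* is one execution of Steps 2–4 of Algorithm 1.

**Lemma B.3.** *Algorithm 1 answers correctly within $\lceil\log_bm\rceil+1$ rounds. Whenever it reaches Step 4, the following hold.*

*(i) Choose any witness $r_I$ for $\underline A$ in each unresolved gap $I$. Then each point $p_I=(r_I,a_{r_I})$ is a vertex of the convex hull of these points. In particular, no three of them are collinear.*

*(ii) There are $O(m^{1/3})$ unresolved gaps.*

*(iii) If $\mathcal K$ is an interval, there are at most four unresolved gaps.*

*Proof.* We have $\underline A\le A_t\le\overline A$, with equality at probed points. By Equation (3.2), any answer returned is correct.

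At Step 4, $\overline A$ has no witness, so no witness for $\underline A$ has been probed. Each such witness thus lies in the interior of a gap, and that gap has length at least 2. Since $\underline A$ only increases, every unresolved gap is contained in one from the preceding round. By induction, unresolved gaps in round $i+1$ have length at most $\lceil m/b^i\rceil$. This proves the bound on the number of rounds.

(i) For any gap $I=[c,d]$, let $\kappa_I$ be the affine function on $\mathbb R$ that agrees with $A_t$ at $c$ and $d$. The affine function $\lambda_c-\kappa_I$ is zero at $c$ and nonpositive at $d$, so it is nonnegative to the left of $c$. Likewise, $\lambda_d\ge\kappa_I$ to the right of $d$. Hence $\underline A\ge\kappa_I$ outside $I$, while $\overline A=\kappa_I$ on $I$.

Put $C_I=\{(r,a):a\ge\kappa_I(r)\}$. For an unresolved gap $I$, we have $\underline A(r_I)\le a_{r_I}<\overline A(r_I)$. Therefore

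$$p_I\notin C_I,\qquad p_I\in C_{I'}\ \text{ for every other gap }I'. \tag{B.2}$$

So $C_I$ contains all the chosen points except $p_I$, which proves (i).

(ii) The lattice points $p_I$ lie in the parallelogram $r_-\le r\le r_+$, $u(r)-1\le a\le u(r)$, whose area is at most $m$. If there are at least three of them, apply (i) and Fact B.2.

(iii) Consider the halfplanes $C_I$ for all gaps, together with the convex set

$$C=\{(r,a):r_-\le r\le r_+,\ a<u(r)\}.$$

Here $\mathcal R$ contains every integer in $[r_-,r_+]$, so a common lattice point would give a witness for $\overline A$. There is no such witness. By Fact B.3, a subfamily of at most four of these sets has no common lattice point. For each unresolved $I$, Equation (B.2) shows that $p_I$ belongs to every set in the family except $C_I$. The subfamily must therefore include $C_I$ for every unresolved $I$. □

### B.3 Proof of Theorem 3.1

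It remains to locate witnesses efficiently.

**Lemma B.4.** *Suppose that $s$ integers have been probed. Excluding new probes, a round can be carried out*

*(a) in $O(N)$ time;*

*(b) in $O(s\log^2N)$ time, if $\mathcal K$ is an interval;*

*(c) in $\widetilde O(s+\sqrt N)$ time, after a single $O(N^{3/2})$-time preprocessing of $\mathcal R$.*

*Proof.* We keep the probes in sorted order. On a gap $[c,d]$, we claim that $\underline A=\max\{0,\lambda_c,\lambda_d\}$. Indeed, for a probed $c'<c$, the affine function $\lambda_{c'}-\lambda_c$ is nonnegative at $c'$ and nonpositive at $c$, hence nonpositive to the right of $c$. Probes to the right of $d$ are handled symmetrically. Thus $\underline A$ and $\overline A$ have at most three affine pieces per gap. Both functions are convex and take values in $[0,m]$ on $[r_-,r_+]$.

(a) Scan the integers from $r_-$ to $r_+$. Since $a_{r+1}-a_r\in\{0,1\}$, each $a_r$ after the first is found by one comparison. Each integer is then tested in constant time.

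(b) Locate the $O(s)$ affine pieces by binary search. It suffices to decide whether one affine piece $f$ has a witness in its integer interval. First restrict the interval to where $f\le u$. There, $\lceil u(r)\rceil-\lceil f(r)\rceil$ is nonnegative, and it is positive exactly at witnesses. So we need only the sum of these differences. Using $\lceil v\rceil=-\lfloor-v\rfloor$, this reduces to two sums of the form

$$S=\sum_{i=0}^n\lfloor\theta i+\omega\rfloor,\qquad n\le N,\qquad |\theta i+\omega|\le N\ \text{ for }0\le i\le n.$$

For $n=0$, one rounding suffices. Otherwise $|\theta|\le2N$ and $|\omega|\le N$. Subtract the nearest integer from $\theta$, reverse the order of summation if the remainder is negative, and subtract the integer part of the constant term. These steps change $S$ by explicit amounts and leave $0\le\theta\le1/2$ and $0\le\omega<1$.

Put $n'=\lfloor\theta n+\omega\rfloor$. If $n'=0$, then $S=0$. Otherwise, counting lattice points by rows gives

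$$S=n'(n+1)+\sum_{j=1}^{n'}\left\lfloor\frac{\omega-j}{\theta}\right\rfloor.$$

The new arguments lie in $[-n,0)$, and $n'-1<n/2$. The recursion therefore has $O(\log N)$ levels, each of cost $O(\log N)$.

(c) Put $Q=\lceil\sqrt m\rceil$. For each $\nu\le Q$ and each integer $r\in[r_-,r_+]$, store the nearest elements of $\mathcal R$ at or above $r$ and at or below $r$ that are congruent to $r$ modulo $\nu$, when they exist. Two scans per modulus build these tables in $O(mQ)$ time.

By Dirichlet's approximation theorem, there are integers $p$ and $1\le\nu\le Q$ such that $\eta=\nu(1-\alpha)-p$ satisfies $|\eta|\le1/Q$. We find them by trying each $\nu$. Along a residue class $r=r_0+\nu i$ in $[r_-,r_+]$,

$$a_r-pi=\lceil u(r_0)+\eta i\rceil-1.$$

The right side is monotone in $i$ and takes at most $m/(\nu Q)+2$ values. Call a maximal stretch on which it is constant a *run*. Over all residue classes there are at most $m/Q+2\nu\le3Q$ runs, and binary search finds them in $\widetilde O(Q)$ time.

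On a run, $a_r$ is affine in $i$. So for $f\in\{\underline A,\overline A\}$, the sequence $f(r)-a_r$ is convex, and we find the interval where it is nonpositive in polylogarithmic time. The tables then give the first and last witness for $f$ on the run, or show that there is none. This settles Step 3.

For Step 4, we claim that every unresolved gap $I$ contains the first or last witness for $\underline A$ on some run. Take a witness in $I$, and suppose that the first and last witnesses on its run both lie outside $I$. They then lie on opposite sides of $I$, so the three witnesses belong to three different unresolved gaps. Their points $(r,a_r)$ are collinear, contrary to Lemma B.3(i). Thus the $O(Q)$ witnesses already found identify all unresolved gaps. □

*Proof of Theorem 3.1.* Sort the scores and compute the cumulative counts and $\mathcal R$. By Lemma B.1(ii), this takes $O(N\log N)$ time. If $\mathcal R$ is empty, return $\widehat U_0\equiv1$ and $\widehat t=+\infty$. Assume now that it is nonempty.

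(i) Use Fact B.1(a), Lemma B.4(a) and $b=\lceil N^{1/10}\rceil$. Step 4 makes fewer than $b$ probes per unresolved gap. By Lemma B.3, a test has at most 11 rounds and makes $O(N^{1/10+1/3})$ probes. By Lemma B.2, its total cost is

$$O(N)+\widetilde O\big(N^{1/10+1/3+1/2}\big)=O(N)+\widetilde O\big(N^{14/15}\big)=O(N).$$

Since $\widehat U_0$ is nonincreasing, binary search over $\mathcal T$ finds $\widehat t$ with $O(\log N)$ tests. All the structures used occupy $O(N)$ space.

For the other two parts, we first recover an exact value from tests. The number $\widehat U_0(t)\in[0,1]$ is a fraction with denominator at most $N$. Bisection over $\alpha$, using $O(\log N)$ tests, gives a dyadic rational $\xi$ with $|\xi-\widehat U_0(t)|<1/(2N^2)$. Distinct fractions with denominators at most $N$ differ by at least $1/N^2$, so no other such fraction is this close to $\xi$. By Legendre's criterion, a reduced fraction $p/q$ with $|\xi-p/q|<1/(2q^2)$ is a continued fraction convergent of $\xi$. Euclid's algorithm therefore recovers $\widehat U_0(t)$ in polylogarithmic time. The whole curve needs $O(N\log N)$ tests.

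(ii) Use $b=2$, Lemma B.4(b) and Fact B.1(b) with $\sigma=4/3$. By Lemma B.3(iii), a test makes $O(\log N)$ probes, so it costs $\widetilde O(N^{1/3})$. The preprocessing and the tests each take $\widetilde O(N^{4/3})$ time in total.

(iii) Use $b=2$, Lemma B.4(c) and Fact B.1(b) with $\sigma=14/9$. A test makes $\widetilde O(N^{1/3})$ probes, each of cost $\widetilde O(N^{2/9})$, and does $\widetilde O(N^{1/2})$ other work. It thus costs $\widetilde O(N^{5/9})$. The preprocessing and the tests each take $\widetilde O(N^{14/9})$ time in total. □

*Proof of Corollary 3.2.* Sort the sample, store the cumulative counts, and build the structures of Fact B.1(a). Given the parameters, we find $r_-$ and $r_+$, or detect that $\mathcal R$ is empty, with $O(\log N)$ evaluations of $\psi$. Each takes $\widetilde O(\sqrt N)$ time by Lemma B.2. With $b=2$, Lemmas B.2, B.3(iii) and B.4(b) show that a test also takes $\widetilde O(\sqrt N)$ time. Either output requires $O(\log N)$ tests. □

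*Remark B.5 (A version without range searching).* Computing $\Lambda$ by direct summation gives $\tau=O(N)$ in Lemma B.2. For an interval $\mathcal K$, taking $b=2$ and using Lemma B.4(a) then yields $\widehat t$ in $O(N\log^3N)$ time, using only sorting, scans and binary search.

### B.4 Proof of Theorem 4.1

Put $n=\lfloor\alpha N/4\rfloor$, $n_1=n$, $m=2n$ and $n_0=N-3n$, so that $n_0\ge n/\alpha$. Let $W\subset\mathbb R^n$ be the set of permutations of $(1,\dots,n)$. It has $n!$ components, so by Fact B.4, deciding membership in $W$ requires depth $\Omega(n\log n)$. We reduce this problem to computing $\widehat t$.

Given $v\in\mathbb R^n$, reject unless every $v_i$ lies in $[1,n]$ and $\sum_iv_i=n(n+1)/2$. Put

$$n_*=\lfloor\alpha(n_0+n)\rfloor-n+1.$$

Since $n\le\alpha(n_0+n)<n_0+n$, we have $1\le n_*\le n_0$. Construct the following instance in $O(N)$ operations.

- The scores labeled 1 are $v_1,\dots,v_n$.
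- The unlabeled scores are $1,\dots,n$ and $n$ copies of $n+1$.
- The scores labeled 0 are one copy of $n+2$, $n_*-1$ copies of $n+1$, and $n_0-n_*$ copies of 0.
- The parameters are $\mathcal K=\{n\}$, $\delta_0=n+2$, $\delta_1=0$ and $\gamma=1$.

All scores lie in $[0,n+2]$, so the restrictions involving $\delta_0$ and $\gamma$ always hold. A labeling with $n$ ones is therefore admissible exactly when $\widehat G_{1,z}\le\widehat F_1$ everywhere. Giving label 1 to the copies of $n+1$ meets this condition, so $\widehat{\mathcal Z}\ne\varnothing$.

Let $z^*$ give label 1 to the scores $1,\dots,n$. It is admissible exactly when the order statistics of $v$ satisfy $v_{(i)}\le i$ for all $i$. Given the value of $\sum_iv_i$, this is equivalent to $v\in W$.

At threshold $n+2$, every labeling with $n$ ones has risk $1/(n_0+n)\le\alpha$. At threshold $n+1$, every such labeling $z\ne z^*$ satisfies

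$$\widehat R_{0,z}(n+1)\le\frac{n_*+n-1}{n_0+n}\le\alpha<\frac{n_*+n}{n_0+n}=\widehat R_{0,z^*}(n+1).$$

Hence $\widehat t=n+2$ if $v\in W$, and $\widehat t\le n+1$ otherwise. A tree of depth $D$ for $\widehat t$ thus gives a tree of depth $D+O(N)$ for $W$. Since $n=\Theta(N)$ for fixed $\alpha$, we conclude that $D=\Omega(N\log N)$. □
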